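# Matching upper and lower bounds relating K-means stability to cluster boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David and von Luxburg (2008) bounded the instability of a clustering algorithm from above by the mass of a tube around the optimal cluster boundaries. For the K-means objective we replace this bound by a two-sided one. Let $M(\gamma)$ be the largest mass that can be relabeled at a cost of at most $\gamma$ per unit of mass. We prove that the instability at sample size $n$ equals $\sup_\gamma M(\gamma)e^{-n\gamma^2}$, up to constant factors in front and in the exponent. This holds for every compactly supported distribution on a Hilbert space with more than $K$ support points and a unique optimum. No density, Hessian or margin condition is needed. It follows that mass near the boundary always forces instability, and that the instability is $o(n^{-1/2})$ exactly when the $\gamma$-tube has mass $o(\gamma)$.

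## 1 Introduction

Stability-based model selection prefers the number of clusters for which independent samples give the most similar clusterings. If the algorithm minimizes an objective with a unique optimum, its instability tends to zero whether or not this number is sensible (Ben-David et al., 2006). For large samples, all information therefore lies in the speed of convergence, and one would like to know what this speed measures.

Ben-David and von Luxburg (2008) examined the conjecture that it measures the mass near the boundaries of the optimal clustering. Their main result, Theorem 4, bounds the instability by $2\delta+2P(T_\gamma)$, where $T_\gamma$ is the tube of width $\gamma$ around these boundaries. The sample must be so large that, with probability $1-\delta$, the value of the objective alone confines the empirical boundary to $T_\gamma$. For K-means this is wasteful. Shifting a boundary by $\gamma$ costs only $O(\gamma^2)$, while the distribution-free accuracy of the objective is of order $n^{-1/2}$ (Biau et al., 2008), so the required sample size is at least of order $\gamma^{-4}$. The authors also gave examples against a converse. The survey of von Luxburg (2010) retains an informal converse for K-means as a conjecture.

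Sharper results are known under extra assumptions. Shamir and Tishby (2010) compute the limit of $\sqrt n$ times the instability as an integral of the density over the boundaries. They need the central limit theorem of Pollard (1982), hence a continuous density and a nonsingular Hessian. Their formula does not give the rate when the density vanishes on the boundaries. Levrard (2015, 2018) proves a dimension-free upper bound of order $n^{-1/2}$ on the misclassified mass when $P(T_\gamma)/\gamma$ is below a small constant. Meila (2006), Le Gouic and Paris (2018) and Li and Cao (2026) show under separation conditions that nearly optimal clusterings are close to a reference one. For particular distributions with a singular Hessian, the centers are known to converge more slowly (Serinko and Babu, 1992, Radchenko, 2008).

We characterize the instability of K-means without any of these assumptions. The governing quantity is the *movable mass* $M(\gamma)$, which records both the mass near the boundaries and the flatness of the objective. Our main result, Theorem 8, states that for all $n\ge K$,

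$$C^{-1}\sup_{\gamma}M(\gamma)e^{-Cn\gamma^2}\;\le\;\mathrm{InStab}(n,P)\;\le\;4\sup_{\gamma}M(\gamma)e^{-n\gamma^2/C}.$$

In the upper bound the constant is explicit and depends only on $K$ and the mass of the lightest cluster. In the lower bound it depends on $P$.

We then return to tubes. The lower bound always remains true with $P(T_\gamma)$ in place of $M(\gamma)$, which proves the missing direction of the conjecture for K-means. The upper bound does so whenever the objective grows quadratically, in particular under the assumptions of Shamir and Tishby or of Levrard. Finally, we exhibit distributions with asymptotically equal tube masses whose instabilities decay at every polynomial rate slower than $n^{-1/2}$.

## 2 Notation and basic tools

### 2.1 General setup

Let $\mathcal X$ be a compact convex subset of a separable Hilbert space with norm $|\cdot|$, scaled so that $\operatorname{diam}\mathcal X\le1$. This covers bounded data in $\mathbb R^s$, and kernel K-means with a continuous kernel on a compact metric space. Fix $K\ge2$ and a probability measure $P$ on $\mathcal X$ with more than $K$ support points. We write $Pg=\int g\,dP$. For $K$-tuples of vectors let $\|u\|=\max_j|u_j|$ and $\langle u,w\rangle=\sum_j\langle u_j,w_j\rangle$.

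A clustering is a measurable map $f:\mathcal X\to\{1,\dots,K\}$. Its $j$-th cluster has mass $p_j(f)$ and centroid $c_j(f)$, an arbitrary point of $\mathcal X$ if the mass is zero. Put $L(f,c)=\int|x-c_{f(x)}|^2dP$. The K-means objective is $Q(f)=L(f,c(f))$, and

$$L(f,c)=Q(f)+\sum_jp_j(f)\,|c_j-c_j(f)|^2. \tag{1}$$

Let $\ell_c(x)=\min_j|x-c_j|^2$. A *Voronoi clustering* of $c$ sends each point to a nearest center. It minimizes $L(\cdot,c)$, with value $P\ell_c$.

We assume throughout that $P\ell_c$ has a unique minimizer $c^*$, up to the order of the centers. Let $f^*$ be a Voronoi clustering of $c^*$, with cells $V_j$. Then $f^*$ minimizes $Q$ and $c^*=c(f^*)$. The numbers

$$p=\min_jP(V_j),\qquad b=\min_{i\ne j}|c_i^*-c_j^*|$$

are positive, since otherwise a redundant center could be moved to an uncovered support point. The letter $C$ denotes positive constants that depend only on $P$ and $K$ and may change from line to line.

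Given an i.i.d. sample with empirical measure $P_n$, the algorithm takes a global minimizer of $P_n\ell_c$ and returns a Voronoi clustering $f_n$ of it. Minimizers are taken in $\mathcal X^K$, which is possible by convexity. Ties are broken by any measurable rule. Let $H(f,g)=P(f\ne g)$, and let $D(f,g)=\min_\pi H(f,\pi\circ g)$ be the minimal matching distance under $P$, where $\pi$ ranges over permutations of the labels. For two independent samples,

$$\mathrm{InStab}(n,P)=\mathbb E\,D(f_n,f_n').$$

We compare a clustering with the optimum through

$$a(f)=H(f,f^*),\qquad \Delta(f)=Q(f)-Q(f^*),\qquad v(f)=c(f)-c^*.$$

We call $f$ *aligned* if $a(f)=D(f,f^*)$, which can always be arranged by relabeling. Since $H(f^*,\pi\circ f^*)\ge2p$ for $\pi\neq\mathrm{id}$, the triangle inequality gives

$$D(f,g)=H(f,g)\quad\text{whenever } a(f)+a(g)\le p. \tag{2}$$

The identity $p_j(g)(c_j(g)-c_j(f))=\int(\mathbf 1_{g=j}-\mathbf 1_{f=j})(x-c_j(f))\,dP$ gives

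$$p_j(g)\,|c_j(f)-c_j(g)|\le P(\{f=j\}\triangle\{g=j\})\le H(f,g). \tag{3}$$

In particular $\|v(f)\|\le a(f)/p$.

### 2.2 Tubes and movable mass

**Tubes.** The boundary $B$ is the set of points of $\mathcal X$ with more than one nearest center in $c^*$. The tube is $T_\gamma=\{x\in\mathcal X:d(x,B)\le\gamma\}$. Let $h_j(x)=|x-c_j^*|^2-\ell_{c^*}(x)\ge0$ and $\mu(x)=\min_{j\ne f^*(x)}h_j(x)$. Then

$$b^2\,d(x,B)\le\mu(x)\le2\,d(x,B). \tag{4}$$

The upper bound holds because $\mu$ is 2-Lipschitz and vanishes on $B$. For the lower bound, follow the segment from $x\in V_i$ to $c_j^*$. The affine function $|\cdot-c_j^*|^2-|\cdot-c_i^*|^2$ falls from $h_j(x)$ to at most $-b^2$, so the segment meets $B$ within distance $h_j(x)/b^2$.

**The cost of relabeling.** With the centers held at $c^*$, passing from $f^*$ to $f$ costs $h(f)=\int h_{f(x)}(x)\,dP$. Updating the centers recovers part of this. By (1) and (3),

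$$h(f)=\Delta(f)+\sum_jp_j(f)|v_j(f)|^2\le\Delta(f)+\frac{2a(f)^2}{p}. \tag{5}$$

For $i\ne j$ let $A_{ij}=V_i\cap\{f=j\}$ and $a_{ij}=P(A_{ij})$, and put

$$h_{ij}=\int_{A_{ij}}h_j\,dP,\qquad O_{ij}=\int_{A_{ij}}(x-c_i^*)\,dP,\qquad I_{ij}=\int_{A_{ij}}(x-c_j^*)\,dP.$$

The *outflow* of cell $j$ is $O_j(f)=\sum_kO_{jk}$ and its *inflow* is $I_j(f)=\sum_iI_{ij}$. Thus

$$p_j(f)\,v_j(f)=I_j(f)-O_j(f). \tag{6}$$

We write $f_{ij}$ for the clustering obtained from $f^*$ by giving $A_{ij}$ the label $j$.

**Movable mass.** For $\gamma\ge0$ and $t>0$ define

$$M(\gamma)=\sup\{D(f,f^*):\ \Delta(f)\le\gamma\,D(f,f^*)\},\qquad S(t)=\sup_{\gamma\ge0}M(\gamma)e^{-t\gamma^2}.$$

**Proposition 1 (Properties of the movable mass)** *For every clustering $f$ and every $\gamma>0$:*

1. *$h(f)\ge b^2a(f)^2/(2K)$, and $P(T_\gamma)\le4K\gamma/b^2$.*
2. *$M$ is nondecreasing and tends to $0$ at $0$.*
3. *$M(2\gamma/p)\ge p\,P(T_\gamma)/K^2$.*
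4. *$M(\gamma)\le2P(T_r)$ for $r=(2\gamma+4M(\gamma)/p)/b^2$.*

A linear bound on the tube mass, as in Part 1, is due to Levrard (2018, Proposition 4 and Corollary 1).

*Proof.* 1. We have $\Delta(f_{ij})\ge0$ and $O_{ij}-I_{ij}=a_{ij}(c_j^*-c_i^*)$. So (5) and (6), applied to $f_{ij}$, and the Cauchy–Schwarz inequality give

$$h_{ij}\ge\frac{(|O_{ij}|+|I_{ij}|)^2}{P(V_i)+P(V_j)}\ge\frac{b^2a_{ij}^2}{P(V_i)+P(V_j)}.$$

The denominators sum to $2(K-1)$, and Cauchy–Schwarz gives the first claim. For the second, let $f$ send the points of $T_\gamma$ to their second nearest center and agree with $f^*$ elsewhere. Then $a(f)=P(T_\gamma)$, and $h(f)\le2\gamma a(f)$ by (4).

2. Monotonicity is clear. If the limit were positive, there would be clusterings $g_k$ with $\Delta(g_k)\to0$ and $D(g_k,f^*)$ bounded away from $0$. Along a subsequence $c(g_k)$ converges. The limit minimizes $P\ell_c$, so after relabeling it is $c^*$. Then $h(g_k)\to0$ by (5) and $a(g_k)\to0$ by Part 1, a contradiction.

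3. For the clustering $f$ built from $T_\gamma$ in Part 1, pick $i,j$ with $a_{ij}\ge P(T_\gamma)/K^2$. Then $\Delta(f_{ij})\le2\gamma a_{ij}$. Every nontrivial permutation moves some label $k\ne i$, and $f_{ij}=k$ on $V_k$. Hence $D(f_{ij},f^*)\ge\min(a_{ij},p)\ge p\,a_{ij}$, and the claim follows.

4. Let $f$ be aligned with $\Delta(f)\le\gamma a(f)$. Then $a(f)\le M(\gamma)$, so (5) gives $h(f)\le b^2r\,a(f)/2$. By (4), the set $\{f\ne f^*\}\setminus T_r$ has mass at most $a(f)/2$. Hence $a(f)\le2P(T_r)$. ∎

## 3 Upper bounding instability by the movable mass

The idea is to control the excess cost of the empirical clustering *per unit of relabeled mass*. This ratio turns out to be $O(n^{-1/2})$ however flat the objective is.

### 3.1 Fluctuations of the objective

For $\|u\|\le1$ let $e_j^u(x)=|u_j|^2-2\langle x-c_j^*,u_j\rangle$ and

$$k_u=\ell_{c^*+u}-\ell_{c^*}=\min_j\,(h_j+e_j^u). \tag{7}$$

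Both $|e_j^u|$ and $|k_u|$ are at most $3\|u\|$. For probability measures on $\mathcal X$ define the pseudometric

$$W(P',P'')=\sup_{0<\|u\|\le1}\frac{|P'k_u-P''k_u|}{\|u\|}.$$

The next bound adapts the Rademacher argument of Biau et al. (2008) to this normalized class.

**Proposition 2 (Dimension-free fluctuations)** *Let $P_n'$ be the empirical measure of $n$ i.i.d. points from any probability measure $P'$ on $\mathcal X$. For all $y\ge0$,*

$$\Pr\big(\sqrt n\,W(P'_n,P')>30K+y\big)\le2e^{-y^2/18}.$$

*Proof.* Let $r=\|u\|$. At each point some $h_j$ vanishes, and $|e_j^u|\le3r$. Hence

$$k_u/r=\min_j\big(\min(h_j/r,6)+e_j^u/r\big).$$

Write $\mathcal R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\varepsilon_ig(X_i)$, with independent random signs $\varepsilon_i$. Ordering the sample by the value of $h_j$ and using Doob's inequality shows that the indicators $\mathbf 1_{h_j>\tau}$, $\tau\geq 0$, have $\mathcal R\le2/\sqrt n$. The functions $\min(h_j/r,6)=\int_0^6\mathbf 1_{h_j>r\tau}\,d\tau$ therefore have $\mathcal R\le12/\sqrt n$. By Cauchy–Schwarz, the affine functions $e_j^u/r$ have $\mathcal R\le3/\sqrt n$.

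The identity $2\min(g,g')=g+g'-|g-g'|$ and the contraction principle show that $\mathcal R$ is subadditive under pointwise minima. So the class $\{k_u/r\}$ has $\mathcal R\le15K/\sqrt n$. By symmetrization, each of the two one-sided suprema in $W(P_n',P')$ has mean at most $30K/\sqrt n$. Replacing one sample point changes it by at most $6/n$, and McDiarmid's inequality gives the claim. ∎

### 3.2 From fluctuations to instability

**Proposition 3 (Perturbed optima are cheap)** *Let $P'$ be a probability measure on $\mathcal X$ and $W=W(P',P)$. Let $c^*+u'\in\mathcal X^K$ minimize $P'\ell_c$, and let $f'$ be a Voronoi clustering of it, with the centers numbered so that $f'$ is aligned. Then*

$$\|u'\|\le\frac{\max(2a(f'),8W)}p,\qquad \Delta(f')\le\frac{48W}{p}\,a(f').$$

*In particular $a(f')\le M(48W/p)$.*

*Proof.* Put $r=\|u'\|\le1$ and $a=a(f')$. Since $P'k_{u'}\le0$, identity (1) gives

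$$\Delta(f')+\sum_jp_j(f')|u_j'-v_j(f')|^2=Pk_{u'}\le Wr.$$

If $r\le2a/p$, both claims follow. Otherwise $a<pr/2$, so all $p_j(f')\ge p/2$ and $\|v(f')\|<r/2$. The sum is then at least $pr^2/8$, whence $r\le8W/p$. As $f'(x)$ attains the minimum in (7) for $u=u'$, we have $h_{f'(x)}(x)\le6r$. Thus $\Delta(f')\le h(f')\le6ra\le48Wa/p$. ∎

**Theorem 4 (High instability implies large movable mass)** *For every $n\ge1$,*

$$\mathrm{InStab}(n,P)\le4\,S\!\left(\frac{p^2n}{(3000K)^2}\right).$$

*Proof.* Let $t$ be the argument of $S$, let $W=W(P_n,P)$ and $Y=(\sqrt nW-30K)_+$. By Proposition 3 and the definition of $S$,

$$D(f_n,f^*)\le S(t)\,e^{t(48W/p)^2}\le S(t)\,e^{nW^2/(60K)^2}\le S(t)\,e^{1/2+Y^2/7200}.$$

Proposition 2 gives $\mathbb Ee^{Y^2/36}\le3$. By Jensen's inequality, $\mathbb E D(f_n,f^*)\le e^{1/2}3^{1/200}S(t)\le2S(t)$. The triangle inequality for $D$ finishes the proof. ∎

## 4 Lower bounding instability by the movable mass

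We now show that sampling noise really does move cheap mass. We reweight $P$ in two opposite directions, each by an amount of order $\gamma$, and show that the resulting clusterings differ by a constant multiple of $M(\gamma)$. A sample from $P$ imitates either reweighting with probability $e^{-O(n\gamma^2)}$. Deriving rates from a modulus and a two-point perturbation is a classical strategy (Donoho and Liu, 1991; see Chatterjee et al., 2016, for convex optimization). Two difficulties are specific to our problem. The noise might not act in the direction in which the objective is flat. Moreover, $M(\gamma)$ can be far smaller than the error terms of the usual expansions.

### 4.1 Choosing the reweighting

Put $\kappa=b^4/(64K^2)$. Split the cells $V_j$ into finitely many Borel pieces of diameter at most $\kappa p/2$, and let $1/\Lambda$ be the smallest positive mass of a piece. Call a function $\varphi$ *admissible* if $|\varphi|\le\Lambda$, if $\int_{V_j}\varphi\,dP=0$ for all $j$, and if the vectors

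$$w_j=\int_{V_j}(x-c_j^*)\,\varphi\,dP$$

satisfy $\sum_j|w_j|\le1$. Then $-\varphi$ is admissible too.

**Proposition 5 (Cheap moves can be triggered)** *Let $C_1=1+2/(\kappa p)$ and $\beta=\kappa/(4K^2)$. Suppose that $0<\gamma\le b^2/(2K^2C_1)$ and that $m=M(\gamma)$ satisfies $0<m\le\kappa p^2$. Then there are a clustering $g$ and an admissible $\varphi$ with*

$$a(g)\le m,\qquad\Delta(g)\le C_1\gamma m,\qquad\langle w,v(g)\rangle\ge\beta m.$$

*Proof.* Choose an aligned $f$ with $a=a(f)\in[m/2,m]$ and $\Delta(f)\le\gamma a$. By (5) and the hypotheses, $h(f)\le(\gamma+2a/p)a\le b^2a/2$. Expanding the square gives $h_{ij}=a_{ij}|c_j^*-c_i^*|^2-2\langle O_{ij},c_j^*-c_i^*\rangle$, so

$$2|O_{ij}|\ge b^2a_{ij}-h_{ij}. \tag{8}$$

We first find $g$ with $m/(2K^2)\le a(g)\le m$, $\Delta(g)\le C_1\gamma m$ and

$$-\langle O(g),v(g)\rangle\ge\kappa\,a(g)^2. \tag{9}$$

This says that, on the whole, the centers move away from the points they lose.

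*Case 1: $\kappa a<\gamma$.* Then $h(f)\le C_1\gamma a$. Pick $i,j$ with $a_{ij}\ge a/K^2$ and let $g=f_{ij}$. We have $\Delta(g)\le h_{ij}\le C_1\gamma a\le b^2a_{ij}/2$, so $|O_{ij}|\ge b^2a_{ij}/4$ by (8). The only outflow of $g$ is $O_i(g)=O_{ij}=-p_i(g)v_i(g)$. The left side of (9) is therefore at least $|O_{ij}|^2\ge\kappa a_{ij}^2$.

*Case 2: $\kappa a\ge\gamma$.* Take $g=f$ and write $v,O,I$ for $v(f),O(f),I(f)$. Fix $j$, and let $f^j$ be obtained from $f^*$ by giving $\bigcup_iA_{ij}$ the label $j$. Set $u_j=v_j$ and $u_i=-O_{ij}$ for $i\ne j$. Optimality of $f^*$ and the bounds $p_i(f^j)\le1$ give

$$0\le L(f^j,c^*+u)-Q(f^*)\le\sum_{i\ne j}h_{ij}-2\langle v_j,I_j\rangle+p_j(f^j)|v_j|^2-\sum_{i\ne j}|O_{ij}|^2.$$

Substitute $I_j=p_j(f)v_j+O_j$ and $p_j(f^j)=p_j(f)+\sum_ka_{jk}$. Summing over $j$ and using (5), we get

$$-2\langle O,v\rangle\ge\sum_{i\ne j}|O_{ij}|^2-\Delta(f)-a\|v\|^2,$$

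where the sum now runs over all ordered pairs. By (8), $\sum|O_{ij}|\ge b^2a/4$, so $\sum|O_{ij}|^2\ge4\kappa a^2$. Also $\Delta(f)\le\kappa a^2$ and $a\|v\|^2\le a^3/p^2\le\kappa a^2$. This proves (9).

*Construction of $\varphi$.* Let $A=\{g\ne f^*\}$. On each piece $\Pi$ of positive mass set $\psi=P(A\cap\Pi)/(a(g)P(\Pi))$, and set $\psi=0$ elsewhere. Then $0\le\psi\le\Lambda$ and $P\psi=1$. On $V_j$ let $\varphi=P(V_j)^{-1}\int_{V_j}\psi\,dP-\psi$. Since $c_j^*$ is the centroid of $V_j$, we have $w_j=-\int_{V_j}(x-c_j^*)\psi\,dP$, so $\varphi$ is admissible.

The probability measures $\psi P$ and $\mathbf 1_AP/a(g)$ give equal mass to every piece. Hence $\sum_j|w_j+O_j(g)/a(g)|\le\kappa p/2$, and (9) yields

$$\langle w,v(g)\rangle\ge\kappa a(g)-\frac{\kappa p}2\cdot\frac{a(g)}p=\frac{\kappa a(g)}2\ge\beta m.\qquad∎$$

### 4.2 The response of the optimum

The essential feature of the next estimate is that its error is proportional to the relabeled mass $\sigma$, however small that mass is.

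**Proposition 6 (Response to a reweighting)** *There is a constant $C_2$, depending only on $p$ and $\Lambda$, with the following property. Let $\varphi$ be admissible, $0<\theta\le\sqrt{p/2}$ and $0<t\le1/\Lambda$. Let $P'$ satisfy $W(P',(1+t\varphi)P)\le\theta^2t$, and let $u',f'$ be as in Proposition 3. Then $W(P',P)\le4\Lambda t$. Moreover, if $g$ is a clustering and $\sigma=a(f')+a(g)$ satisfies $\sigma+t\le\theta^2$, then*

$$\Delta(f')-2t\langle w,v(f')\rangle\le\Delta(g)-2t\langle w,v(g)\rangle+C_2\,\theta t\sigma.$$

*Proof.* In this proof $C$ depends only on $p$ and $\Lambda$. We have $W(P',P)\le\theta^2t+3\Lambda t\le4\Lambda t$, so $\|u'\|\le C(\sigma+t)$ by Proposition 3.

For $\|u\|\le1$ write $k_u(x)=e^u_{f^*(x)}(x)-G_u(x)$, where $G_u\ge0$ by (7). The first term has $P$-integral $\sum_jP(V_j)|u_j|^2$, and $Pk_u\ge0$. Hence $PG_u\le\|u\|^2$. The integral of the first term against $\varphi P$ is $-2\langle w,u\rangle$. Consequently

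$$\big|P'k_u-(Pk_u-2t\langle w,u\rangle)\big|\le\theta^2t\|u\|+\Lambda t\|u\|^2. \tag{10}$$

Let $\Psi(f,u)=L(f,c^*+u)-Q(f^*)-2t\langle w,u\rangle$. Its minimum over $f$ is $Pk_u-2t\langle w,u\rangle$, and for $u=u'$ the minimum is attained at $f'$. For $f\in\{f',g\}$ all $p_j(f)\ge p/2$, and completing the square in (1) gives

$$\Psi(f,u)=J(f)+\sum_jp_j(f)|u_j-z_j(f)|^2,$$

where

$$z_j(f)=v_j(f)+\frac{tw_j}{p_j(f)},\qquad J(f)=\Delta(f)-2t\langle w,v(f)\rangle-t^2\sum_j\frac{|w_j|^2}{p_j(f)}.$$

Since $\sum_j|p_j(f')-p_j(g)|\le2\sigma$, the last terms of $J(f')$ and $J(g)$ differ by at most $Ct^2\sigma\le C\theta t\sigma$. So it suffices to prove $J(f')-J(g)\le C\theta t\sigma$.

We have $\|z(f')-z(g)\|\le C\sigma$, and $\|z(f)\|\le(\sigma+2t)/p\le1$ for $f\in\{f',g\}$. At the three points $u'$, $z(f')$ and $z(g)$, the right side of (10) is therefore at most $\eta=C\theta^2t(\sigma+t)$. As $u'$ minimizes $P'k_u$,

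$$J(f')+\sum_jp_j(f')|u_j'-z_j(f')|^2\le J(f)+2\eta\qquad\text{for }f\in\{f',g\}. \tag{11}$$

If $\sigma\ge\theta t$, then $\eta\le C\theta t\sigma$, and (11) with $f=g$ is the desired bound.

If $\sigma<\theta t$, then $\eta\le C\theta^2t^2$, and (11) with $f=f'$ shows that $\rho=\|u'-z(f')\|\le C\theta t$. Now $\Psi(f',u')\le\Psi(g,u')$ gives

$$\begin{aligned}J(f')-J(g)&\le\sum_jp_j(g)|u_j'-z_j(g)|^2-\sum_jp_j(f')|u_j'-z_j(f')|^2\\&\le C\sigma(\rho+\sigma)+2\sigma\rho^2\le C\theta t\sigma.\qquad∎\end{aligned}$$

### 4.3 The two-sided bound

Large values of $\gamma$ are handled by a crude estimate.

**Proposition 7 (Instability is at least exponential)** *For all $n\ge K$, $\mathrm{InStab}(n,P)\ge e^{-Cn}$.*

*Proof.* Take support points $x_0,\dots,x_K$ at mutual distances at least $\delta>0$. Take balls $B_i$ around them of radius $r>0$ with $(2+\sqrt{2K})r<\delta/2$, and let $q>0$ be their smallest mass. Let $\Omega_l$ be the event that the sample runs cyclically through the $K$ balls other than $B_l$. Its probability is at least $q^n$.

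On $\Omega_l$, each of these balls holds at least $n/(2K)$ points, and the optimal empirical cost is at most $r^2$. So each $x_i$ with $i\ne l$ has a center within distance $(1+\sqrt{2K})r$. The $K$ balls thus lie in $K$ different clusters.

Suppose the first sample is in $\Omega_0$. A subset of $B_0$ of mass at least $q/K$ then shares its label with some $B_i$, $i\ge1$. Pick $l\notin\{0,i\}$. If the second sample is in $\Omega_l$, it separates $B_0$ from $B_i$, so $D(f_n,f_n')\ge q/K$. Hence $\mathrm{InStab}(n,P)\ge q^{2n+1}/K$. ∎

**Theorem 8 (Movable mass characterizes instability)** *There is a constant $C$ such that for all $n\ge K$,*

$$C^{-1}S(Cn)\;\le\;\mathrm{InStab}(n,P)\;\le\;4\,S\!\left(\frac{p^2n}{(3000K)^2}\right).$$

*If moreover $M(2\gamma)\le C'M(\gamma)$ for some $C'$ and all $\gamma$, then $\mathrm{InStab}(n,P)\asymp M(n^{-1/2})$.*

*Proof.* The upper bound is Theorem 4. For the lower bound, let $N=(C_1+3)/\beta$ and fix $\theta\in(0,\sqrt{p/2}\,]$ with $C_2\theta N\le1$. By Proposition 1(2) there is $\gamma_0>0$ such that every $\gamma\le\gamma_0$ meets the smallness conditions of Proposition 5 and, with $t=N\gamma$, satisfies

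$$t\le1/\Lambda,\qquad M(\gamma)+M(192\Lambda t/p)+t\le\theta^2. \tag{12}$$

Put $C_3=35K/(\theta^2N)$. First let $C_3/\sqrt n\le\gamma\le\gamma_0$ and $m=M(\gamma)>0$. Take $g$ and $\varphi$ from Proposition 5.

*Two events.* Let $P^\pm=(1\pm t\varphi)P$, and let $\Omega^\pm$ be the set of samples with $W(P_n,P^\pm)\le\theta^2t$. Since $\theta^2t\ge35K/\sqrt n$, Proposition 2 gives $(P^\pm)^{\otimes n}(\Omega^\pm)\ge1/2$. The likelihood ratio has second moment $(1+t^2P\varphi^2)^n$ under $P^{\otimes n}$. By Cauchy–Schwarz,

$$P^{\otimes n}(\Omega^\pm)\ge\tfrac14e^{-n\Lambda^2t^2}.$$

*The outputs differ.* Let $f^\pm$ be the aligned outputs on any samples in $\Omega^\pm$. Propositions 6 and 3 give $a(f^\pm)\le M(192\Lambda t/p)$. By (12), Proposition 6 applies to $f^+$ with $(\varphi,g)$ and to $f^-$ with $(-\varphi,f^*)$. As $C_2\theta t\le\gamma$,

$$\begin{aligned}\Delta(f^+)-2t\langle w,v(f^+)\rangle&\le C_1\gamma m-2t\beta m+\gamma\,(a(f^+)+m),\\ \Delta(f^-)+2t\langle w,v(f^-)\rangle&\le\gamma\,a(f^-).\end{aligned}$$

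Every aligned $f$ satisfies $\gamma a(f)-\Delta(f)\le\gamma m$, because the left side is negative unless $a(f)\le m$. Adding the two inequalities therefore gives

$$2t\,\langle w,v(f^+)-v(f^-)\rangle\ge2t\beta m-(C_1+3)\gamma m=t\beta m.$$

Hence $\|c(f^+)-c(f^-)\|\ge\beta m/2$. Since $a(f^\pm)\le p/2$, (2) and (3) yield $D(f^+,f^-)\ge\beta pm/4$. The two samples are independent, so

$$\mathrm{InStab}(n,P)\ge\frac{\beta p}{64}\,M(\gamma)\,e^{-2\Lambda^2N^2n\gamma^2}. \tag{13}$$

This also holds, trivially, if $M(\gamma)=0$.

*Other values of $\gamma$.* For any $\gamma\ge0$ let $\gamma'=\max(\gamma,C_3/\sqrt n)$. Then $M(\gamma')\ge M(\gamma)$ and $n\gamma'^2\le n\gamma^2+C_3^2$. If $\gamma'\le\gamma_0$, apply (13) to $\gamma'$. Otherwise Proposition 7 gives $\mathrm{InStab}(n,P)\ge M(\gamma')e^{-Cn\gamma'^2/\gamma_0^2}$. This proves the lower bound.

For the last claim, $S(Cn)\ge e^{-C}M(n^{-1/2})$. The doubling condition bounds $M(\gamma)$ by $M(n^{-1/2})$ times a fixed polynomial in $\gamma\sqrt n$, and the factor $e^{-n\gamma^2/C}$ absorbs this polynomial. ∎

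## 5 Consequences for cluster boundaries

### 5.1 High-density boundaries *do* imply instability

Say that $Q$ has *quadratic growth* if $\Delta(f)\ge\lambda D(f,f^*)^2$ for some $\lambda>0$ and all $f$. By the definition of $M$, this is equivalent to $M(\gamma)\le\gamma/\lambda$ for all $\gamma$. Since $M\le1$, quadratic growth holds exactly when $M(\gamma)=O(\gamma)$ as $\gamma\to0$.

**Corollary 9 (Two-sided tube bounds)** *Let $n\ge K$.*

1. *Without further assumptions, $\mathrm{InStab}(n,P)\ge C^{-1}\sup_{\gamma>0}P(T_\gamma)e^{-Cn\gamma^2}$.*
2. *Under quadratic growth, $\mathrm{InStab}(n,P)\le8\sup_{\gamma>0}P(T_\gamma)e^{-n\gamma^2/C}$.*
3. *Quadratic growth holds if $\limsup_{\gamma\to0}P(T_\gamma)/\gamma<pb^2/8$. It also holds if $Pk_u\ge\lambda'\|u\|^2$ for some $\lambda'>0$ and all small $u$.*

*Proof.* Part 1 combines Theorem 8 with Proposition 1(3). Under quadratic growth, Proposition 1(4) gives $M(\gamma)\le2P(T_{C\gamma})$, and Part 2 follows from Theorem 4.

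For Part 3, suppose that $P(T_r)\le\tau r$ for small $r$, with $\tau<pb^2/8$. For small $\gamma$, Proposition 1(2) and (4) give

$$M(\gamma)\le\frac{4\tau\gamma}{b^2}+\frac{8\tau}{pb^2}M(\gamma),$$

so $M(\gamma)=O(\gamma)$. Under the second hypothesis, every aligned $f$ with small $a(f)$ satisfies $\Delta(f)\ge Pk_{v(f)}\ge\lambda'\|v(f)\|^2$. Then (5) and Proposition 1(1) give $(1+1/\lambda')\Delta(f)\ge b^2a(f)^2/(2K)$. For small $\gamma$ only such $f$ enter $M(\gamma)$, so again $M(\gamma)=O(\gamma)$. ∎

The second hypothesis of Part 3 follows from a positive definite Hessian at $c^*$, and also from Levrard's margin condition (Levrard, 2018, Proposition 5). Whenever Part 2 applies,

$$\mathrm{InStab}(n,P)\le8\delta+8P(T_\gamma)\qquad\text{for } n\ge C\gamma^{-2}\log(1/\delta).$$

This has the form of the bound of Ben-David and von Luxburg, with $\gamma^{-2}$ in place of $\gamma^{-4}$.

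**Corollary 10 (What the rate of instability measures)** *As $n\to\infty$ and $\gamma\to0$:*

1. *$\mathrm{InStab}(n,P)=O(n^{-1/2})$ if and only if $Q$ has quadratic growth.*
2. *$\mathrm{InStab}(n,P)=o(n^{-1/2})$ if and only if $P(T_\gamma)=o(\gamma)$.*
3. *For $\alpha>1$, $\mathrm{InStab}(n,P)=O(n^{-\alpha/2})$ if and only if $P(T_\gamma)=O(\gamma^\alpha)$. If $P(T_\gamma)\asymp\gamma^\alpha$, then $\mathrm{InStab}(n,P)\asymp n^{-\alpha/2}$.*
4. *The instability decays exponentially in $n$ if and only if $P(T_\gamma)=0$ for some $\gamma>0$.*

*Proof.* By Theorem 8 and Corollary 9(1), both $M(n^{-1/2})$ and $P(T_{n^{-1/2}})$ are at most $C\cdot\mathrm{InStab}(n,P)$. Together with monotonicity in $\gamma$, this gives the "only if" statements of Parts 1–3 and the lower bound in Part 3. For "only if" in Part 4, fix a small $\gamma$ and let $n\to\infty$ in $P(T_\gamma)\le Ce^{Cn\gamma^2}\mathrm{InStab}(n,P)$.

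The "if" statement of Part 1 follows from Theorem 4. In Parts 2–4 the tube condition implies quadratic growth by Corollary 9(3), so Corollary 9(2) applies. In its supremum, the values of $\gamma$ above any fixed threshold contribute an exponentially small amount. For the remaining values, use $\sup_\gamma\gamma^\alpha e^{-n\gamma^2/C}=O(n^{-\alpha/2})$, valid for every $\alpha\ge1$. ∎

**The earlier counterexamples.** Example 1 of Ben-David and von Luxburg (2008) puts mass $0.4$ on each of two vertical segments centered at $(\pm1,0)$, and mass $0.1$ at each of $(\pm0.01,0)$. It takes the cut along the vertical axis to be optimal, but this is not so. That cut has between-cluster variance $0.802^2<0.644$, whereas joining both atoms to one segment achieves $2/3$. In general, Proposition 1(1) forbids a fixed mass arbitrarily close to an optimal boundary while the centers stay apart. Their Example 2 uses a non-Euclidean distance and restricts the centers, so it lies outside our setting.

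### 5.2 Tubes alone do *not* determine instability

The following example shows that the upper bound in Theorem 8 can fail if $M(\gamma)$ is replaced by $P(T_\gamma)$. The case $k=3$ has the $n^{-1/4}$ rate familiar from Serinko and Babu (1992).

**Example 1** *Let $K=2$ and fix a real $k>2$. Put $F(y)=(1-y^2-|y|^k)^{1/2}$ for $|y|\le1/2$, and extend $F$ linearly to $F(\pm1)=0$. Let $P$ be the law of $-F'(U)$, where $U$ is uniform on $[-1,1]$. Then $P(T_\gamma)\sim\gamma$ for every $k$, but $\mathrm{InStab}(n,P)\asymp n^{-1/(2k-2)}$.*

Rescaling to diameter one affects only constants. At $y=\pm1/2$ we have $F^2\ge1/2$, and the inner derivative satisfies $F|F'|\le1$. Hence $|F'|\le2F$ there, so $F$ is concave. Thus $-F'$ is nondecreasing, strictly increasing on $(-1/2,1/2)$, and constant on the two outer intervals.

Up to null sets, every nontrivial Voronoi clustering therefore separates $\{U\le y\}$ from $\{U>y\}$ for some $|y|\le1/2$. Its between-cluster variance is $F(y)^2/(1-y^2)$. So $y=0$ is the unique optimum, and

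$$\Delta(f)=\frac{|y|^k}{1-y^2},\qquad D(f,f^*)=\frac{|y|}2.$$

Since $F''(0)=-1$, we get $P(T_\gamma)\sim\gamma$. The display gives $M(\gamma)\ge\gamma^{1/(k-1)}/C$ for small $\gamma$, and Theorem 8 yields the lower bound on the instability. Every Voronoi clustering, including the trivial one, satisfies $\Delta(f)\ge(2D(f,f^*))^k$. Proposition 3 then gives $D(f_n,f^*)\le C\,W(P_n,P)^{1/(k-1)}$, and Proposition 2 yields the upper bound.

## 6 Discussion

For K-means with a unique optimum, instability measures how much mass can be relabeled at a price of about $n^{-1/2}$ per unit. This mass has two sources.

**Mass near the boundary.** It always causes instability. When the instability is $O(n^{-1/2})$, the tube masses determine it in the sense of Corollary 9. Suppose that one value of $K$ has $P(T_\gamma)=o(\gamma)$ and another has $\liminf_{\gamma\to0} P(T_\gamma)/\gamma>0$. Then the ratio of their instabilities tends to zero, so minimizing the instability eventually prefers the low-density boundary.

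**Flatness of the objective.** Relabeling points near the boundary shifts the centers, which makes further relabeling cheaper. The rate $O(n^{-1/2})$ fails exactly when this feedback destroys quadratic growth. By Corollary 9(3), that requires substantial mass near the boundary.

Our results have two limitations. First, the constants in the two exponents of Theorem 8 differ. We obtain the exact order under the doubling condition, but not large deviation exponents or the limiting constant of Shamir and Tishby (2010). Second, the theorem of Ben-David and von Luxburg covers general objectives, while ours concerns K-means and its kernel version. Some restriction is necessary for a lower bound, because an objective that ignores the data is perfectly stable wherever its boundaries lie. We do not know whether the movable mass also governs the normalized cut.
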